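# A short convergence proof for the adaptive identification of SISO linear infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Chattopadhyay, Sukumar and Natarajan for their adaptive identification algorithm. The theorem concerns an exponentially stable single-input single-output system whose transfer function is a ratio of two power series with factorially decaying coefficients. It assumes persistent excitation, at a level that is large compared with the tails of these series. It asserts that the large-time error in the estimates of the coefficients of order at most $n$ vanishes as $n\to\infty$. We prove it without additional hypotheses by studying one scalar signal, the equation error at the true coefficients. The energy of this signal bounds the estimation error. Apart from a filter, its transfer function is both the head and the negative of the tail of a series that sums to zero, and multiplying the two resulting bounds gives the theorem. Under the same hypotheses, the argument also improves the original error bound by a factor of $4\sqrt2\,(n+1)^{3/2}$.

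*Keywords:* Adaptive identification, equation error, irrational transfer function, persistency of excitation.

## 1. Introduction

An adaptive identifier estimates the parameters of a plant while the plant is running, by feeding measured signals into a differential equation called the update law. Its convergence usually rests on a persistency of excitation condition. When the plant is infinite-dimensional and only finitely many coefficients are estimated, the neglected coefficients act as a disturbance. A convergence proof must then weigh this disturbance against the level of excitation.

Persistency of excitation for infinite-dimensional plants with full state measurement was studied in [2] and [4]. Algorithms that use only input-output data and converge locally were given in [6]. Chattopadhyay, Sukumar and Natarajan [3] proposed an input-output algorithm for exponentially stable single-input single-output (SISO) plants that allows an arbitrary initial estimate. They write the transfer function as a ratio of two power series with factorially decaying coefficients, and apply a gradient law to the coefficients of order at most $n$. Their main result is [3, Theorem 3.5]. It states that the large-time estimation error tends to zero with $n$, provided the level of excitation dominates the tails of the series in the sense of Assumption 3.1 below.

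The proof in [3] is the only one known to us. It derives a differential equation of infinite order relating the steady states of the filtered input and output. It then bounds all the derivatives of these steady states, and from them a residual and the regressor vector. Finally, it analyzes an error equation with two vector forcing terms.

In this work we replace these steps by two observations about the scalar equation error. First, completing a square bounds the estimation error by the energy of the equation error, with no need to bound the regressor. Second, the transfer function of the equation error has two expressions, and the product of the bounds they give is controlled by exactly the ratio that is assumed to vanish.

The first observation uses a standard device. Completion of squares is routine in robust adaptive estimation [5], and is used for perturbed gradient flows in [9, Section 4.2]. For finite-dimensional plants with unmodeled dynamics, [7] relates the large-time behavior of an identifier to the minimizer of a mean-square error. For discrete-time identifiers that minimize a cost exactly, [1, Theorem 5] bounds the estimation error in terms of the cost at the true parameter. The Lyapunov function that we use, and the idea of estimating the tail of the series, are taken from [3]. Our contribution is the reduction of the theorem to one scalar signal, together with the head-times-tail estimate for it. No result from these works is used in our proofs.

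Section 2 describes the plant. Section 3 recalls the algorithm and proves the convergence theorem. Section 4 extracts a sharper error bound from the proof, and Section 5 concludes.

*Notations:* We write $\|\cdot\|_2$ for the Euclidean norm, $I_r$ for the $r\times r$ identity matrix, $j$ for the imaginary unit and $\hat f$ for the Laplace transform of $f$. We set $\mathbb C^+_\gamma=\{s\in\mathbb C \mid \operatorname{Re}s>\gamma\}$ and $\mathbb C^+=\mathbb C^+_0$.

## 2. Problem Statement

Let $\Sigma$ be an exponentially stable SISO linear time-invariant system whose transfer function $\mathbf G$ is bounded and analytic on $\mathbb C^+_\gamma$ for some $\gamma<0$. As in [3], suppose that there are real numbers $p_k,q_k$ and constants $c_0,c>0$ such that

$$\mathbf G(s)=\frac{\sum_{k=0}^\infty p_ks^k}{\sum_{k=0}^\infty q_ks^k}\qquad\forall\, s\in\overline{\mathbb C^+},\tag{2.1}$$

$$|p_k|+|q_k|\le c_0\frac{c^k}{k!}\qquad\forall\,k\ge0.\tag{2.2}$$

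Put $C=1+\sup_{s\in\overline{\mathbb C^+}}|\mathbf G(s)|$. Some of the $p_k$ and $q_k$ are known and the others are not.

> **Problem 2.1.** Recover the unknown coefficients in (2.1) from the response of $\Sigma$ to suitably chosen inputs.

Two further assumptions on the free and sinusoidal responses of $\Sigma$ are made in [3, Section 2]. We will not need them.

## 3. Identification Algorithm

We begin with the algorithm of [3]. Choose an integer $n\ge1$ and a frequency $\omega_n>0$, and let $\Omega_n=(n+1)\omega_n$. The system starts from rest and receives the input

$$u_n(t)=\sum_{m=1}^{n+1}\sin(m\omega_nt).$$

Its output $y_n$ therefore satisfies $\hat y_n=\mathbf G\hat u_n$. Filtering $u_n$ and $y_n$ produces the regressor $\Phi_n(t)\in\mathbb R^{2n+2}$, defined by

$$\hat\Phi_n(s)=\mathbf E_n(s)\big[\,1\ \ s\ \cdots\ s^n\ \ \ -\mathbf G(s)\ \ -s\mathbf G(s)\ \cdots\ -s^n\mathbf G(s)\,\big]^\top\hat u_n(s),\tag{3.1}$$

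where

$$\mathbf E_n(s)=\Big(\frac{\Omega_n}{s+\Omega_n}\Big)^{n+1}.$$

We set $\Phi_n(t)=0$ for $t<0$. The filters $s^k\mathbf E_n(s)$, $0\le k\le n$, are stable and strictly proper. Hence $\Phi_n$ is continuous, and each transfer function in (3.1) is bounded and analytic on $\mathbb C^+_\gamma$ for some $\gamma<0$. Note also that $|\mathbf E_n|\le1$ on the imaginary axis.

Let $\beta_n=[\,p_0\ \cdots\ p_n\ \ q_0\ \cdots\ q_n\,]^\top$. Let $\alpha_n\in\mathbb R^{r(n)}$ consist of the unknown entries of $\beta_n$, and let $\phi_n$ consist of the entries of $\Phi_n$ in the same positions. Given an estimate $\bar\alpha_n(t)$ of $\alpha_n$, form $\bar\beta_n(t)$ from $\beta_n$ by substituting $\bar\alpha_n(t)$ for the unknown entries. With the window $W_t=[t-2\pi/\omega_n,\,t]$ and a gain $\Gamma>0$, the cost and the update law are

$$J_n(t)=\int_{W_t}\big(\Phi_n^\top(\tau)\bar\beta_n(t)\big)^2\,\mathrm d\tau,\qquad \dot{\bar\alpha}_n(t)=-\Gamma\Big[\frac{\partial J_n(t)}{\partial\bar\alpha_n(t)}\Big]^\top.\tag{3.2}$$

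The update law is a linear differential equation with continuous coefficients. So it has a unique continuously differentiable solution on $[0,\infty)$ for every $\bar\alpha_n(0)$.

To state the hypothesis of the theorem, define the tail

$$R_n=\sum_{k=n+1}^\infty(|p_k|+|q_k|)\,\Omega_n^k,$$

which is finite by (2.2).

> **Assumption 3.1.** The frequencies $\omega_n$ satisfy $\Omega_n\ge1$ for all $n$, and there are positive numbers $\kappa_n$, $T_n$ and an integer $N>0$ such that
> $$\int_{W_t}\phi_n(\tau)\phi_n^\top(\tau)\,\mathrm d\tau\ge\kappa_nI_{r(n)}\qquad\forall\,n>N,\ \ \forall\,t>T_n,\tag{3.3}$$
> $$\rho_n:=\frac{(n+1)^{5/2}\,\Omega_n^n\,R_n}{\omega_n\kappa_n}\longrightarrow0\qquad\text{as }n\to\infty.\tag{3.4}$$

This is [3, Assumption 3.1]. Indeed, substituting $\Omega_n=(n+1)\omega_n$ turns $\rho_n$ into the ratio in [3, (3.13)].

We need one familiar fact about frequency responses, and we include its proof for completeness. The proof uses the Paley–Wiener theorem [8, Theorem 19.2]: if $F$ is analytic on $\mathbb C^+$ and $\sup_{x>0}\int_{\mathbb R}|F(x+j\nu)|^2\,\mathrm d\nu<\infty$, then $F$ is the Laplace transform of a square-integrable function on $(0,\infty)$.

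> **Lemma 3.2.** Let $\mathbf H$ be bounded and analytic on $\mathbb C^+_\gamma$ for some $\gamma<0$, with $|\mathbf H(j\nu)|\le M$ for $|\nu|\le\Omega_n$. If $\hat f=\mathbf H\hat u_n$ on $\mathbb C^+$, then
> $$\limsup_{t\to\infty}\int_{W_t}|f(\tau)|^2\,\mathrm d\tau\le\frac{\pi(n+1)}{\omega_n}M^2.$$

*Proof.* Write $u_n(t)=\sum_m a_me^{jm\omega_nt}$, where $0<|m|\le n+1$ and $|a_m|=1/2$. Let $g(t)=\sum_m a_m\mathbf H(jm\omega_n)e^{jm\omega_nt}$. Then

$$\hat f(s)-\hat g(s)=\sum_m a_m\frac{\mathbf H(s)-\mathbf H(jm\omega_n)}{s-jm\omega_n}.$$

The singularities on the right are removable and $\mathbf H$ is bounded, so the right side is $O(1/(1+|s|))$ on $\mathbb C^+$. By the Paley–Wiener theorem $f-g$ is square-integrable, and so $\int_{W_t}|f-g|^2\to0$. Since $W_t$ is one period of $g$, orthogonality gives $\int_{W_t}|g|^2\le(2\pi/\omega_n)(2n+2)M^2/4$. The triangle inequality in $L^2(W_t)$ completes the proof. $\square$

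We can now prove [3, Theorem 3.5].

> **Theorem 3.3.** Let $\Sigma$ be as in Section 2 and let Assumption 3.1 hold. Then, for any $\Gamma>0$ and any initial estimates, the solutions of (3.2) satisfy
> $$\lim_{n\to\infty}\limsup_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n\|_2=0.$$

*Proof.* Fix $n>N$. Let $\tilde\alpha=\bar\alpha_n-\alpha_n$ and $V=\|\tilde\alpha\|_2^2$, and let $e=\Phi_n^\top\beta_n$ be the equation error at the true coefficients.

We first bound $V$ in terms of $e$. For fixed $t$ put $z(\tau)=\phi_n^\top(\tau)\tilde\alpha(t)$. Then $\Phi_n^\top(\tau)\bar\beta_n(t)=z(\tau)+e(\tau)$, so (3.2) reads $\dot{\tilde\alpha}(t)=-2\Gamma\int_{W_t}(z+e)\phi_n\,\mathrm d\tau$. Using $2z(z+e)\ge z^2-e^2$ and then (3.3), we get for $t>T_n$ that

$$\dot V(t)=-4\Gamma\int_{W_t}z(z+e)\,\mathrm d\tau\le-2\Gamma\kappa_nV(t)+2\Gamma\int_{W_t}e^2\,\mathrm d\tau.$$

If the last integral is at most $b$ for all large $t$, then $\exp(2\Gamma\kappa_nt)\,(V(t)-b/\kappa_n)$ is eventually nonincreasing. Hence

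$$\limsup_{t\to\infty}V(t)\le\frac1{\kappa_n}\limsup_{t\to\infty}\int_{W_t}e^2\,\mathrm d\tau.\tag{3.5}$$

Next we bound $e$. By (3.1) we have $\hat e=\mathbf E_n\Delta_n\hat u_n$, where

$$\Delta_n(s)=\sum_{k=0}^n\big(p_k-q_k\mathbf G(s)\big)s^k=-\sum_{k=n+1}^\infty\big(p_k-q_k\mathbf G(s)\big)s^k.\tag{3.6}$$

The second equality holds on $\overline{\mathbb C^+}$, since (2.1) says that the full series sums to zero there. For $s=j\nu$ with $|\nu|\le\Omega_n$, the $k$th term has modulus at most $C(|p_k|+|q_k|)\Omega_n^k$. As $\Omega_n\ge1$ and $\sum_k(|p_k|+|q_k|)\le c_0\exp(c)$, the head and the tail in (3.6) give, respectively,

$$|\Delta_n(j\nu)|\le Cc_0\exp(c)\,\Omega_n^n,\qquad|\Delta_n(j\nu)|\le CR_n.\tag{3.7}$$

Multiplying these bounds shows that Lemma 3.2 applies to $\mathbf H=\mathbf E_n\Delta_n$ with $M^2=C^2c_0\exp(c)\,\Omega_n^nR_n$. Therefore (3.5) gives

$$\limsup_{t\to\infty}V(t)\le\pi C^2c_0\exp(c)\,\frac{(n+1)\Omega_n^nR_n}{\omega_n\kappa_n}=\pi C^2c_0\exp(c)\,\frac{\rho_n}{(n+1)^{3/2}},$$

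which tends to zero by (3.4). $\square$

**Remark 3.4.** The argument in [3] bounds the forcing term in the error equation by the product of the sizes of a residual and of the regressor. Both sizes must then be estimated, along with the effect of the transients. In (3.5) the regressor has disappeared, and the transients enter only through the scalar signal $e$. The infinite-order differential equation of [3, Lemma 3.3] and the derivative estimates in [3, Proposition 3.4] are replaced by the algebraic identity (3.6) and the triangle inequality. The head bound in (3.7) supplies the factor $\Omega_n^n$ in (3.4), so no upper bound on the frequencies $\Omega_n$ is required.

## 4. Error bound for a fixed $n$

In applications the algorithm is run with one value of $n$. In [3, Remark 4.4] this value is selected using the estimate

$$\limsup_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n\|_2\le4\sqrt2\,\pi C^2\rho_n.\tag{4.1}$$

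The next proposition, which is not needed for Theorem 3.3, shows that the shorter proof also yields a better estimate.

> **Proposition 4.1.** Let $\Sigma$ be as in Section 2. Fix $n$ with $r(n)\ge1$ and $\Omega_n\ge1$. Suppose that the inequality in (3.3) holds for this $n$, some $\kappa_n>0$ and all large $t$. Then
> $$\limsup_{t\to\infty}\|\bar\alpha_n(t)-\alpha_n\|_2\le CR_n\sqrt{\frac{\pi(n+1)}{\omega_n\kappa_n}}\le\frac{\pi C^2\rho_n}{(n+1)^{3/2}}.\tag{4.2}$$

*Proof.* The derivations of (3.5) and (3.7) involve only the fixed $n$ and do not use the limit in (3.4). The first inequality in (4.2) follows from (3.5) and Lemma 3.2, applied with the tail bound $M=CR_n$.

For the second inequality, let $f$ be any entry of $\phi_n$. By (3.1), its transfer function from $u_n$ has modulus at most $C\Omega_n^n$ at $s=j\nu$ when $|\nu|\le\Omega_n$. The corresponding diagonal entry of (3.3) gives $\kappa_n\le\int_{W_t}f^2$ for large $t$. So Lemma 3.2 implies that

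$$1\le C\Omega_n^n\sqrt{\frac{\pi(n+1)}{\omega_n\kappa_n}}.$$

Multiplying this inequality by the middle term of (4.2) completes the proof. $\square$

**Remark 4.2.** The last term in (4.2) is smaller than the bound in (4.1) by the factor $4\sqrt2\,(n+1)^{3/2}$. The middle term shows that Theorem 3.3 remains true when (3.4) is replaced by

$$\lim_{n\to\infty}\frac{(n+1)R_n^2}{\omega_n\kappa_n}=0.$$

All three examples in [3] use $\omega_n=1/(n+1)$. For this choice, (3.4) requires $(n+1)^{7/2}R_n/\kappa_n\to0$, whereas the condition above requires only $(n+1)^2R_n^2/\kappa_n\to0$.

## 5. Conclusions

We have proved the convergence theorem of [3], under its original hypotheses, from one differential inequality and two bounds on one scalar transfer function. The same estimates give an error bound that depends on the excitation level through $\kappa_n^{-1/2}$. The excitation condition remains a hypothesis, and for a given plant it must still be checked, for example by the numerical methods of [3, Sections 4 and 5].
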